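# ACKERMANNIAN WORST-CASE MODEL ORDER OF PROJECTED PSEUDO-MIRROR DESCENT WITH ANALYTIC KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the dictionary size of pseudo-mirror descent on $[0,1]^d$ with bounded pseudo-gradients, when each dual iterate is compressed by kernel orthogonal matching pursuit (KOMP) with budget $\epsilon$. At a fixed step-size, the published bound is $\mathcal O(1/\epsilon)^d$. We construct real-analytic kernels that violate it in every dimension $d\ge2$. Along a sequence of budgets, their worst-case model order is at least $F_d(\Omega(\log(1/\epsilon)))$, where $F_d$ is level $d$ of the Ackermann hierarchy. For $d=3$ this is a tower of exponentials. For $d\ge3$ the level is exact: every analytic kernel obeys the upper bound $F_d(\epsilon^{-\mathcal O(1)})$. We also prove that a Denjoy–Carleman class of kernels guarantees finite model order if and only if it is quasianalytic. The lower bounds use constructed kernels, and are attained almost surely on an i.i.d. regression problem.

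## 1. INTRODUCTION

Online estimation of a positive function, such as the intensity of a point process, can be carried out by storing a kernel expansion of its logarithm [1, 2]. Each sample adds a term, so the expansion must be compressed. The SPPPOT algorithm of Chakraborty, Rajawat and Koppel [1, 3] does this with destructive KOMP [4]. Corollary 2 of [1] states that it retains at most $\mathcal O(1/\epsilon)^d$ terms when the pseudo-gradients are bounded and the domain is compact.

That bound comes from the analysis of parsimonious online learning with kernels [5], which has been reused in later work such as [6]. It adapts a packing argument of Engel, Mannor and Meir [7]. Their method admits a point only if it is far from the span of the dictionary, and sharper estimates are known for that rule [8]. One might therefore expect much smaller dictionaries for KOMP when the kernel is analytic.

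We show that this expectation is correct in dimension one and fails in every higher dimension. KOMP can keep a new point while discarding several old ones, and the packing argument does not cover such steps (Sec. 3). What limits the dictionary instead is the length of a descending chain of zero sets. Chains of polynomial ideals and controlled sequences in $\mathbb N^d$ are known to have Ackermannian length [9–11], and we borrow the lexicographic example from that literature. Our work is to make KOMP realize such chains, and to bound them for analytic functions.

This identifies the Ackermann level of the worst-case model order for analytic kernels when $d\ge3$, and the exact Denjoy–Carleman threshold for finiteness (Sec. 4). The lower bounds persist under random sampling (Sec. 5). All proofs are in the appendices.

## 2. PROBLEM FORMULATION

Let $\mathcal X=[0,1]^d$, and let $\kappa$ be a continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$. We call $\phi(x)=\kappa(x,\cdot)$ the *atom* at $x$. Any Hilbert-valued *feature map* with $\langle\phi(x),\phi(x')\rangle=\kappa(x,x')$ describes the same geometry. The kernel is *strictly positive definite* if atoms at distinct points are linearly independent. The learning task is to minimize an expected loss over positive functions $f=\exp(z)$, $z\in\mathcal H$, from a stream of samples.

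**Example 1.** *Positive regression:* The points $x_t$ are i.i.d. uniform on $\mathcal X$. The labels $y_t$ are i.i.d. $\mathcal N(1,1)$, independent of the points. The loss is $\log\cosh(f(x)-y)$, so the optimal function is $f\equiv1$. The derivative of the loss at the current estimate is $g_t'=\tanh(f_t(x_t)-y_t)$.

**Kernel Classes** Let $A=(A_p)_{p\ge0}$ be nondecreasing and log-convex, with $A_0=1$. A kernel is of *class $C_A$* if it has a smooth feature map on a neighborhood of $\mathcal X$ such that, for some $K$ and all $\alpha$,
$$\|\partial^\alpha\phi\|\le K^{|\alpha|+1}|\alpha|!\,A_{|\alpha|}.$$
This Denjoy–Carleman class is *quasianalytic* if $\sum_p A_{p-1}/(pA_p)=\infty$. The choice $A\equiv1$ gives the *analytic* kernels, whose feature maps extend to bounded holomorphic maps on a complex neighborhood of $\mathcal X$. The Gaussian kernel is analytic.

**Growth Rates** For integers $n\ge1$, define
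$$F_1(n)=2n,\qquad F_{d+1}(n)=F_d^{\circ n}(n),$$
where $\circ n$ denotes $n$-fold composition. Thus $F_2(n)=n2^n$, and $F_3(n)$ is at least a tower of $n$ twos. By induction on $d$, the ratio $F_d(n)/n$ is at least $2$ and is nondecreasing in $n$.

## 3. ALGORITHM FORMULATION

Starting from $z_0=0$ and the empty dictionary, SPPPOT with step-size $\eta$ computes
$$\tilde z_{t+1}=z_t-\eta g_t'\phi(x_t),\qquad z_{t+1}=\mathrm{KOMP}(\tilde z_{t+1},\epsilon),\qquad f_{t+1}=\exp(z_{t+1}).\tag{1}$$
The *model order* $M_t$ is the number of atoms in the dictionary of $z_t$.

**Compression** We use KOMP as specified in [3, Algorithm 2]. It starts from the old dictionary together with the new atom. It finds an atom whose removal minimizes the distance from $\tilde z_{t+1}$ to the span of the remaining atoms. If this distance is at most $\epsilon$, it removes that atom and repeats. Otherwise it returns the projection of $\tilde z_{t+1}$ onto the current span.

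If the new atom already lies in the old span, we remove it first, at zero error. For strictly positive definite kernels this only merges repeated points. Dictionaries are therefore linearly independent. Other ties may be broken arbitrarily.

For a current projection $\sum_i w_i\phi_i$, define the *cost* of atom $i$ as
$$|w_i|\operatorname{dist}\big(\phi_i,\operatorname{span}\{\phi_l:l\ne i\}\big).\tag{2}$$
Removing an atom and refitting adds the square of its cost to the squared error. Hence KOMP always removes a cheapest atom.

**Remark 1.** (The packing argument) A step that increases $M_t$ must add an atom far from the old span. The proof of [5, Theorem 3] infers from this that all dictionary atoms are separated. However, atoms also enter during steps that preserve or decrease $M_t$. Our examples exploit those steps.

## 4. COMPLEXITY ANALYSIS

We work under the two conditions from which [1] derives its complexity bound, labeled A6 and A7 there.

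**A1.** The pseudo-gradients have the form used in (1), with $|g_t'|\le C$.

**A2.** The samples lie in the compact set $\mathcal X=[0,1]^d$.

After dividing $z_t$ by $\eta C$, each step adds an atom with a coefficient in $[-1,1]$, and the budget becomes
$$\delta=\epsilon/(\eta C).$$
Let $M^\infty(\delta)$ be the supremum of $M_t$ over all times and all input sequences satisfying A1–A2.

**Theorem 1.** *Under A1–A2, the following hold.*

*(a) For every $d\ge1$ and $\Lambda\ge1$, there are a strictly positive definite analytic kernel and a sequence $\delta_q\to0$ such that*
$$M^\infty(\delta_q)\ge F_d\big(\lceil\Lambda\log(1/\delta_q)\rceil\big).\tag{3}$$

*(b) For every analytic kernel there is a constant $K$ such that, for all $\delta\le1/2$,*
$$M^\infty(\delta)\le\begin{cases}K\log(1/\delta),&d=1,\\ \exp\exp(\delta^{-K}),&d=2,\\ F_d(\lceil\delta^{-K}\rceil),&d\ge3.\end{cases}\tag{4}$$

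For $d=1$ the two bounds have the same order. For $d=2$, a suitable $\Lambda$ makes (3) exceed any prescribed power of $1/\delta$. For $d\ge3$, no fixed number of compositions of $F_{d-1}$, applied to $\lceil1/\delta\rceil$, bounds the model order, while one application of $F_d$ to a polynomial does. In particular, A1–A2 do not imply the bound of [1, Corollary 2] for any $d\ge2$, even for analytic kernels with a kernel-dependent constant.

**Threshold for Finiteness** We next determine how much smoothness is needed to have any bound.

**Theorem 2.** *Under A1–A2, the following hold.*

*(a) If $C_A$ is quasianalytic, then $M^\infty(\delta)<\infty$ for every $d$, every kernel of class $C_A$, and every $\delta>0$.*

*(b) Otherwise, some strictly positive definite kernel of class $C_A$ on $[0,1]$ has $M^\infty(\delta)=\infty$ for all $\delta\le1$.*

Both theorems rest on one mechanism. A greedy removal can at most double the other weights, much like a step of Gaussian elimination with partial pivoting [12]. An atom that displaces $k$ others must therefore stand at distance at least $\delta2^{-k-1}$ from the span of the survivors (Appendix A). Conversely, exponential weight growth can be produced repeatedly, and it lets KOMP accumulate atoms whose norms decay exponentially (Appendix C).

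**Remark 2.** (A repair) Suppose the new atom is removed first whenever it is within $\delta$ of the old span, following the test of [7], and KOMP then continues as usual. The total error remains within budget. Dictionary atoms are now $\delta$-separated, so $M_t=\mathcal O(\delta^{-d})$ for Lipschitz feature maps.

## 5. SAMPLED DATA

The lower bounds do not require adversarial inputs.

**Corollary 3.** *Run (1) on Example 1 with any $\eta>0$ and $\epsilon=\eta\delta$. For the kernel of Theorem 1(a) and $\delta=\delta_q$, almost surely $\sup_tM_t$ is at least the right side of (3). For the kernel of Theorem 2(b) and $\delta\le1$, almost surely $\sup_tM_t=\infty$.*

We give no estimate of the waiting time. Example 1 satisfies A1–A2 with $C=1$. We do not claim that it satisfies the strong convexity hypotheses of the separate convergence theorem in [1].

## 6. CONCLUSION

For analytic kernels in dimension $d\ge3$, the worst-case model order of SPPPOT lies at level $d$ of the Ackermann hierarchy. Among Denjoy–Carleman classes, quasianalyticity is exactly the condition that keeps it finite. Our bounds leave a gap for $d=2$, and a gap between $\log(1/\delta)$ and $\delta^{-K}$ inside $F_d$ for $d\ge3$. The Gaussian kernel satisfies (4), but we do not decide whether it admits a polynomial bound when $d\ge2$.

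## APPENDIX A. FROM DICTIONARIES TO ZERO SETS

**Lemma 4.** *(i) Removing a cheapest atom from an independent dictionary at most doubles the absolute value of each other weight.*

*(ii) If a new atom survives a step with $k$ removals, its distance from the span of the other survivors exceeds $\delta2^{-k-1}$.*

*(iii) If $M^\infty(\delta)\ge L$, there are points $x_1,\dots,x_L\in\mathcal X$ and unit vectors $u_1,\dots,u_L\in\mathcal H$ with*
$$u_j(x_j)\ge\delta2^{-j},\qquad u_j(x_i)=0\quad(i>j).\tag{5}$$

*Proof.* (i) Let $P$ be the inverse Gram matrix. The cost of atom $i$ is $|w_i|/\sqrt{P_{ii}}$, and removing it changes $w_l$ by $-w_iP_{li}/P_{ii}$. If $i$ is cheapest, then
$$|w_iP_{li}|/P_{ii}\le|w_i|\sqrt{P_{ll}/P_{ii}}\le|w_l|.$$

(ii) Call the distance $\rho$. After $i$ removals, the new atom has weight at most $2^i$ in absolute value, so its cost is at most $2^i\rho$. The next atom removed is no more expensive. Since KOMP stops after $k$ removals,
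$$\delta^2<\sum_{i=0}^k4^i\rho^2<4^{k+1}\rho^2.$$

(iii) Stop a run when its model order first equals $L$. List its dictionary from newest to oldest as $x_1,\dots,x_L$, by time of most recent entry. When $x_j$ entered, the augmented dictionary had at most $L$ atoms, and $x_j,\dots,x_L$ all survived. That step therefore had at most $j-1$ removals. Let $u_j$ be the normalized component of $\phi(x_j)$ orthogonal to the older atoms, and apply (ii). ∎

**Proof of Theorem 2(a).** We use topological Noetherianity, due to Bierstone and Milman [13, Theorem 6.1]. If $u_1,u_2,\dots$ belong to a quasianalytic class $C_A$ on an open set, then the sets $Z_j=\{u_1=\dots=u_j=0\}$ stabilize on every compact subset. (Their theorem applies to the enlargement of $C_A$ that is closed under differentiation; see [13, Sec. 4].)

Suppose $M^\infty(\delta)=\infty$, and take (5) for every $L$. Along a diagonal subsequence, each $x_j$ converges and each $u_j$ converges weakly. Since $\phi$ is norm-continuous, the limits satisfy (5) for all indices. The functions $\langle u_j,\phi(\cdot)\rangle$ are of class $C_A$ on a common neighborhood of $\mathcal X$. But $x_{j+1}\in Z_j\setminus Z_{j+1}$ for every $j$, a contradiction. ∎

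## APPENDIX B. PROOF OF THEOREM 1(b)

We bound the length of (5) by induction on dimension. The induction needs vector-valued functions and approximate zeros.

Let $Y$ be a compact subset of a connected open set $\Omega\subset\mathbb C^k$, and let $N\ge1$ be an integer. An *$N$-system of length $L$ and precision $P$* consists of holomorphic maps $u_j:\Omega\to\mathbb C^D$, points $x_j\in Y$, and linear functionals $\lambda_j$, for $1\le j\le L$. We require $D\le N$, $\sup_\Omega\|u_j\|\le1$, $\|\lambda_j\|\le1$, and
$$|\lambda_ju_j(x_j)|\ge e^{-N-j},\qquad|\lambda_iu_j(x_i)|\le e^{-P}\quad(i>j).\tag{6}$$
The *standard pair* $(Y,\Omega)$ is the closed unit ball inside the open ball of radius $2$. Let $G_k(N)$ be the least integer $G$ for which the standard pair has no $N$-system of length $G$ and precision $G$.

For $k=0$ and length $N+1$, the matrix $(\lambda_iu_j)$ is singular. Every nonidentity term of its determinant contains an entry with $i>j$. Hence $e^{-(N+1)(2N+1)}\le(N+1)!\,e^{-P}$, which gives
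$$G_0(N)\le8N^2.\tag{7}$$

The next lemma uses quantitative Weierstrass division on small polydiscs, a device also used in [14].

**Lemma 5.** *Let $k\ge1$, and suppose $G_{k-1}$ is finite. There is $K=K(Y,\Omega)$ with the following property. Put $N'=\lceil KN^2\rceil$ if $k=1$ and $N'=\lceil e^{KN}\rceil$ otherwise, and let*
$$J=J(N)=G_{k-1}(N')+N'.$$
*Let $w$ be holomorphic on $\Omega$, with $|w|\le1$ and $\max_Y|w|\ge e^{-N}$. Then every $N$-system of length and precision at least $J$ has an index $j\le J$ with $|w(x_j)|>e^{-J}$.*

*Proof.* Implied constants depend only on $(Y,\Omega)$. Rescale so that $\Omega$ contains the ball of radius $100$ about every point of $Y$.

Fix $a\in Y$. The three-circles inequality, applied along a chain of balls, gives a point within distance $1$ of $a$ where $|w|\ge e^{-O(N)}$. Choose unitary coordinates $(s,y)\in\mathbb C^{k-1}\times\mathbb C$ centered at $a$, with that point on the $y$-axis.

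By Jensen's formula, $w(0,\cdot)$ has $O(N)$ zeros in $|y|\le3$. By Cartan's minimum modulus estimate [15, Lecture 11], $|w(0,y)|\ge e^{-O(N)}$ on that disc outside a union of discs whose radii sum to less than $1/2$. This bound therefore holds on some circle $|y|=\rho\in[2,3]$.

Choose $r=e^{-O(N)}\le1/2$, independent of $a$, so that $|w(s,y)-w(0,y)|\le|w(0,y)|/2$ on this circle whenever $\|s\|<2r$. If $k=1$, there is no variable $s$ and we take $r=1/2$. By Rouché's theorem, $w(s,\cdot)$ has a constant number $m=O(N)$ of zeros inside the circle. Weierstrass division gives
$$u_j(s,y)=q_j(s,y)w(s,y)+\sum_{l<m}u_{j,a,l}(s)y^l,$$
with holomorphic $q_j$ and $u_{j,a,l}$. The remainder interpolates $u_j$ at those zeros. Hermite's integral formula on $|y|=10$ bounds its coefficients by $e^{O(N)}$. The maximum principle on $|y|\le\rho$ then gives $\|q_j\|\le e^{O(N)}$.

Cover $Y$ by $O(r^{-2k})$ balls of radius $r$ with centers $a\in Y$. Stack all the remainder coefficients into
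$$U_j(s)=B^{-1}\big(u_{j,a,l}(rs)\big)_{a,l},\qquad\|s\|<2,$$
where $B=e^{O(N)}\ge1$ is large enough that $\|U_j\|\le1$ and all $\|q_j\|\le B$. For large $K$, the map $U_j$ has at most $N'$ coordinates, and $N'\ge N+\log(4B)$.

Assign each $x_i$ to a covering ball, in which it has coordinates $(rs_i,y_i)$ with $\|s_i\|\le1$ and $|y_i|\le1/2$. Let $\Lambda_i$ act as $\frac12(y_i^l\lambda_i)_l$ on the coordinates belonging to that ball, and as zero on the others. Then $\|\Lambda_i\|\le1$ and
$$\Lambda_iU_j(s_i)=\frac{\lambda_iu_j(x_i)-w(x_i)\lambda_iq_j(x_i)}{2B}.$$

Suppose $|w(x_i)|\le e^{-J}$ for all $i\le G:=G_{k-1}(N')$. For $j<i\le G$, the last expression has modulus at most $e^{-J}$. For $i=j\le G$, its modulus is at least
$$e^{-N-j}/(2B)-e^{-J}/2\ge e^{-N'-j}.$$
This is an $N'$-system of length and precision $G$ on the standard pair in dimension $k-1$, a contradiction. ∎

**Lemma 6.** *With $J$ taken for the standard pair in dimension $k$, we have $G_k(N)\le(5J)^{\circ(N+1)}(N)$.*

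*Proof.* Put $N_0=N$ and $N_{r+1}=5J(N_r)$. Suppose an $N$-system has length and precision $P=N_{N+1}$. We construct indices $0=j_0<j_1<\dots<j_{N+1}$ such that the exterior products $\Theta_r=u_{j_r}\wedge\dots\wedge u_{j_1}$ satisfy
$$N+j_r\le N_r,\qquad\max_Y\|\Theta_r\|\ge e^{-N_r}.$$
Start with $\Theta_0=1$. Hadamard's inequality gives $\|\Theta_r\|\le1$ throughout.

Given $j_r$, the terms after it form an $N_r$-system. Write $J=J(N_r)$. Apply Lemma 5 to this system, taking for $w$ a unit functional of $\Theta_r$ that attains $\max_Y\|\Theta_r\|$. We obtain an index $j=j_{r+1}\in(j_r,j_r+J]$ with $\|\Theta_r(x_j)\|>e^{-J}$. In particular $N+j\le2J$.

Contracting $u_j\wedge\Theta_r$ with $\lambda_j$ at $x_j$ and using (6) gives
$$\|\Theta_{r+1}(x_j)\|\ge e^{-N-j}e^{-J}-re^{-P}\ge e^{-3J}-Je^{-5J}\ge e^{-N_{r+1}}.$$
This completes the construction. But $\Theta_{N+1}=0$ because $D\le N$, a contradiction. ∎

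For $k=1$, (7) makes $J$ polynomial, so Lemma 6 gives $G_1(N)\le\exp\exp(O(N))$. For $k\ge2$, we claim that
$$G_k(N)\le F_{k+1}(c_kN)\tag{8}$$
for some integer $c_k$. Indeed, the bound on $G_{k-1}$ gives $5J\le F_k^{\circ c}$ for some integer $c$, since $F_k(n)\ge2^n$. Lemma 6 then gives $G_k(N)\le F_k^{\circ c(N+1)}(N)\le F_{k+1}(2cN)$.

Now let $\phi$ be holomorphic and bounded by $K_0\ge1$ on a convex complex neighborhood $\Omega$ of $\mathcal X$. Take (5), and put $N=\lceil\log(K_0/\delta)\rceil+1$. The functions $u_2/K_0,\dots,u_L/K_0$ form a scalar $N$-system of arbitrary precision on $(\mathcal X,\Omega)$. The function $w=u_1/K_0$ vanishes at all its points and satisfies $|w(x_1)|\ge e^{-N}$. Lemma 5 forces $L-1<J(N)$. With the bounds on $G_{d-1}$, this proves (4) for $d\ge2$.

For $d=1$, map $\Omega$ conformally to the unit disc and divide $u_1$ by the Blaschke factors of its zeros $x_2,\dots,x_L$. This gives $\delta/2\le K_0\rho^{L-1}$, where $\rho<1$ depends only on $\Omega$. ∎

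## APPENDIX C. ACCUMULATING EXPONENTIALLY SMALL ATOMS

In this appendix the budget is $1$, and atoms are vectors in a real Hilbert space. A *run* is a finite sequence of steps starting from the empty dictionary. It is *strict* if:

- every input coefficient lies in $(-1,1)$;
- every presented atom either belongs to the dictionary or lies outside its span;
- apart from merging repeats, every removal has a unique cheapest atom and leaves the error strictly below the budget.

Strict runs persist under small perturbations of the atoms. A state is *stable* if all its costs exceed the budget.

**Proposition 7.** *There are linearly independent vectors $v_1,v_2,\dots$ with $\|v_n\|\le500e^{-n/70}$ and the following property. For every $L\ge112$, a strict run using only $v_1,\dots,v_L$ reaches a stable state with more than $L/28$ atoms.*

**Protecting a Dictionary** A run *modulo* a finite-dimensional subspace $U$ replaces each atom by its component orthogonal to $U$. An atom $v$ is *installable modulo $U$* if a strict run modulo $U$ reaches a stable state with dictionary $\{v\}$. Negating the inputs gives either sign for its weight.

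**Lemma 8.** *Suppose a strict run modulo $U$ reaches a stable state with dictionary $\mathcal D$. It can be extended strictly to reach each of the following:*

*(i) any stable state with the same dictionary and weight signs;*

*(ii) a stable state with any one chosen atom erased;*

*(iii) a stable state with dictionary $\mathcal D\cup\mathcal D'$ and all signs preserved, provided a strict run modulo $U+\operatorname{span}\mathcal D$ reaches a stable state with dictionary $\mathcal D'$.*

*Proof.* (i) Presenting a dictionary atom again changes only its own weight and cost. Move the weights to their targets in small steps.

(ii) Make the other weights very large, and then lower the chosen cost to just below $1$.

(iii) Enlarge the weights on $\mathcal D$ and replay the second run. As long as $\mathcal D$ is retained, the errors and the other atoms' weights and costs are those of the second run. Every projection fixes $\operatorname{span}\mathcal D$, so refitting changes the weights on $\mathcal D$ by amounts independent of their starting values. Only finitely many dictionaries occur, all independent. Large enough starting weights therefore keep every cost on $\mathcal D$ above $1$ and preserve its signs. ∎

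**The Amplifier** Let $m\ge8$, and let $e_0,\dots,e_m$ be an orthonormal basis of a space $E$. For $1\le j\le m$, put
$$c_j=2\cdot6^{j-m},\qquad\gamma_j=\tfrac12(3/2)^{j-4},\qquad b_j=c_j/\gamma_j.$$
Then $b_{j+1}=4b_j$, and $\tau:=b_m=4(2/3)^{m-4}$. Define
$$\mathbf b=\sum_{j=1}^mb_je_j,\qquad s_0=e_0-\sum_{j=1}^me_j/c_j.$$
An *amplifier* is a set $S$ of atoms consisting of positive multiples of $s_0,e_1,\dots,e_m$. Rescaling an atom does not change its cost, so we compute with the unscaled vectors.

**Lemma 9.** *Let the subspaces $U_0,E$ and the vector $\omega$ be mutually orthogonal, with $0<\|\omega\|\le16b_1$. Put $y=\mathbf b+\omega$. Suppose that either*

*(I) $U=U_0$; or*

*(II) $U=U_0+\operatorname{span}\{y+\bar v\}$, where $\bar v$ is orthogonal to $U_0,E,\omega$ and $\|\bar v\|\ge2\tau$.*

*Assume that, for every $S'\subset S$, each $s\in S$ at distance at least $\|s\|/10$ from $U+\operatorname{span}S'$ is installable modulo that space. Then any atom congruent to $\pm y$ modulo $U$ is installable modulo $U$.*

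*Proof. Loading.* Install $s_0,e_1,\dots,e_m$ in this order, with positive weights. To check that this is allowed, put $T_j=1+\sum_{i>j}c_i^{-2}\ge c_j^{-2}/36$. The squared distance of $e_j$ from the span of its predecessors is $T_j/(T_j+c_j^{-2})\ge1/37$. Since $\|\mathbf b\|^2\le16\tau^2/15$, passing modulo $U$ retains at least $3/4$ of the norm of every vector in $E$. Finally, $3/(4\sqrt{37})>1/10$.

*Exhausting the budget.* Consider
$$z_\theta=\theta e_0+\sum_jc_je_j=\theta s_0+\sum_j(c_j+\theta/c_j)e_j.$$
A cost equals the absolute weight divided by the norm of the corresponding dual basis vector. Modulo $U$, the dual vector of $s_0$ is $e_0$. That of $e_j$ is
$$e_j+\frac{e_0}{c_j}-b_j\frac{\omega+\bar v}{\|\omega+\bar v\|^2},$$
with the last term omitted in case (I). Its squared norm is at most $c_j^{-2}+5/4$, which is less than $(c_j+1/c_j)^2$. Thus, for $\theta<1$ close to $1$, the atom $s_0$ has cost $\theta$ and all other costs exceed $1$.

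By Lemma 8(i), we can reach the stable state $z_\theta+2(1-\theta)s_0$. One small step then gives $z_\theta$, and KOMP removes $s_0$. The result is $z=\sum_jc_je_j$, whose costs are all at least $c_1/2$. Choose $\theta$ so that $\theta^2+c_1^2/4>1$. KOMP then stops at $z$.

*The cascade.* Present the new atom so that $\tilde z=z+\frac34y$. We show that KOMP removes $e_1,\dots,e_m$ in order. For $0\le j\le m$, put
$$B_j^2=\|\omega\|^2+\sum_{i\le j}b_i^2,\qquad\mu_j=B_j^{-2}\sum_{i\le j}\gamma_ib_i^2.$$
Then $0\le\mu_j<\gamma_l$ for $l>j$. For $j\ge4$ we have $\|\omega\|\le b_j/4$, and hence
$$B_j^2\le\tfrac87b_j^2,\qquad\mu_j\ge\tfrac78\gamma_j.\tag{9}$$

After $e_1,\dots,e_j$ have been removed, the projection is
$$(\tfrac34+\mu_j)y+\sum_{l>j}(\gamma_l-\mu_j)b_le_l.$$
This holds in both cases, because the residual is orthogonal to $y$, $\bar v$ and $U_0$. The cost of $e_l$ is
$$(\gamma_l-\mu_j)B_j\frac{b_l}{\sqrt{B_j^2+b_l^2}},$$
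which increases strictly with $l$. The cost of $y$ is $(\frac34+\mu_j)B_j$ in case (I). In case (II) it is multiplied by $(1+B_j^2/\|\bar v\|^2)^{-1/2}\ge3/4$.

So $e_{j+1}$ is the unique cheapest atom whenever
$$\gamma_{j+1}-\mu_j\le\tfrac34(\tfrac34+\mu_j).$$
For $j\le3$, the left side is at most $1/2$. For $j\ge4$, (9) bounds it by $\frac57\mu_j$. The inequality therefore holds at every stage.

All $m$ removals fit within the budget, because their total error is at most
$$\|z-\gamma_my\|\le\gamma_mB_{m-1}\le\tfrac12\sqrt{8/7}<1.$$
The final cost of $y$ is at least $\frac34\cdot\frac78\gamma_mb_m=\frac{21}{16}>1$. KOMP stops in a stable state containing only the new atom. ∎

**Proof of Proposition 7.** Let $m_k=2^{k+2}$ for $k\ge1$, and let $\tau_k$ be the corresponding value of $\tau$. Level $k$ consists of two amplifiers of size $m_k$, on spaces $E_k,E_k'$, with vectors $\mathbf b_k,\mathbf b_k'$. Let $S_k$ be their union. Give its atoms the common norm $\sigma_k$, where $\sigma_1=20$ and $\sigma_{k+1}=20\tau_k$.

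For each $v\in S_{k+1}$, take two new vectors $\omega_v,\omega_v'$ of norm $b_1$, where $b_1$ refers to level $k$. Define two auxiliary atoms
$$h_v=\mathbf b_k+\frac{b_1}{2\tau_k}(v+\omega_v),\qquad h_v'=\mathbf b_k'+v+\omega_v+\omega_v'.$$
All the spaces $E_k,E_k'$ and vectors $\omega_v,\omega_v'$ are mutually orthogonal. Put
$$W_k=E_k\oplus E_k'\oplus\operatorname{span}\{\omega_v,\omega_v':v\in S_{k+1}\}.$$
*Group $k$* consists of $S_k$ together with, for $k\ge2$, the atoms $h_v,h_v'$ for $v\in S_k$.

We prove the following claim by induction on $k$.

> If $U\perp W_1,\dots,W_{k-1}$, $v\in S_k$, and $\operatorname{dist}(v,U)\ge\sigma_k/10$, then $v$ is installable modulo $U$ using groups $1,\dots,k$.

For $k=1$, present $v$ with coefficient $3/4$. Now let $v\in S_{k+1}$ and $U$ satisfy the hypotheses at level $k+1$. Let $\bar v$ be the component of $v$ orthogonal to $U$. Then $\bar v\perp W_k$ and $2\tau_k\le\|\bar v\|\le20\tau_k$. Every subspace that we factor out below is orthogonal to $W_1,\dots,W_{k-1}$, so the induction hypothesis supplies the assumption of Lemma 9. We join four operations using Lemma 8.

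1. **Install $h_v$.** Modulo $U$ it equals $\mathbf b_k+\omega$, where $\omega=\frac{b_1}{2\tau_k}(\bar v+\omega_v)$ and $b_1\le\|\omega\|\le11b_1$. Apply case (I) to the first amplifier.

2. **Install $e_{m_k},\dots,e_1$ from the first amplifier, in that order.** In the notation of Lemma 9, the successive relative distances are $B_{j-1}/B_j$. Since $B_{j-1}\ge b_j/4$, they are at least $1/\sqrt{17}$, so the induction hypothesis applies. The dictionary now spans $v+\omega_v$.

3. **Install $h_v'$ and erase all other atoms.** Modulo $U$ and the current dictionary, $h_v'$ equals $\mathbf b_k'+\omega_v'$. Apply case (I) to the second amplifier.

4. **Install $v$ and erase $h_v'$.** Modulo $U+\operatorname{span}\{h_v'\}$, the atom $v$ equals $-(\mathbf b_k'+\omega_v+\omega_v')$. Apply case (II) to the second amplifier, with $\omega=\omega_v+\omega_v'$.

This proves the claim. Applying it successively to the orthogonal atoms $e_1,\dots,e_{m_k}$ of one amplifier gives a stable dictionary of size $m_k$.

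List all atoms group by group as $v_1,v_2,\dots$. They are independent: the $\omega_v'$ coordinates isolate the atoms $h_v'$, the $\omega_v$ coordinates then isolate the atoms $h_v$, and the amplifier atoms are independent.

The first $k$ groups contain at most $\sum_{l\le k}6(m_l+1)\le14m_k$ atoms. An atom $v_n$ in group $k+1$ thus has $n\le28m_k$, and
$$\|v_n\|\le22\tau_k\le446(2/3)^{n/28}\le500e^{-n/70}.$$
The final bound also holds for the $18$ atoms of group $1$. Given $L\ge112$, the largest $k$ with $14m_k\le L$ satisfies $m_k>L/28$. ∎

## APPENDIX D. CONSTRUCTION OF THE KERNELS

**Proof of Theorem 1(a).** *Interpolation points.* For every $n\ge1$, there is a strictly lexicographically decreasing sequence
$$\alpha_i\in\mathbb N^d,\qquad n\le i<F_d(n),\qquad\|\alpha_i\|_\infty<i,$$
where $\mathbb N$ includes $0$. For $d=1$, take $\alpha_i=2n-1-i$. To pass from $d$ to $d+1$, concatenate blocks $r=0,\dots,n-1$. Block $r$ is the $d$-dimensional sequence starting at index $F_d^{\circ r}(n)$, with $n-1-r$ prefixed to each term.

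Enumerate the dyadic rationals in $[0,1)$ as $\xi_0,\xi_1,\dots$, so that the first $2^p$ are the multiples of $2^{-p}$. Write $x_\alpha=(\xi_{\alpha(1)},\dots,\xi_{\alpha(d)})$. With $Q$ the power of two in $[i,2i)$, define the product of Fejér kernels
$$u_i(x)=\prod_{l=1}^d\left(\frac{\sin\pi Q(x_l-\xi_{\alpha_i(l)})}{Q\sin\pi(x_l-\xi_{\alpha_i(l)})}\right)^2.$$
It equals $1$ at $x_{\alpha_i}$. It vanishes at $x_\alpha$ whenever some coordinate $\alpha(l)<Q$ differs from $\alpha_i(l)$. This covers every later term of the sequence, by lexicographic decrease. It also covers every $\alpha\ne\alpha_i$ with $\|\alpha\|_\infty<i$, including all earlier terms.

Put $\beta=1/(400\Lambda)$ and
$$\Omega=\{x\in\mathbb C^d:|\operatorname{Re}x_l|<2,\ |\operatorname{Im}x_l|<\beta/(4\pi d)\text{ for all }l\}.$$
Each factor of $u_i$ is a trigonometric polynomial of degree less than $2i$ whose coefficients have absolute sum $1$. Hence $|u_i|\le e^{\beta i}$ on $\Omega$.

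*The feature map.* We build $\phi$ in stages $q=0,1,\dots$, each of which appends finitely many entire coordinates. At stage $q$, first append small positive multiples of all monomials of degree $q$. The current atoms span a finite-dimensional space. Choose finitely many dyadic points, called *anchors*, whose atoms form a basis of it.

Take $n$ so large that there are at most $n/2$ anchors and all their multi-indices have entries less than $n$. Discard those $i$ for which $x_{\alpha_i}$ is an anchor. List the remaining indices as $i_1<\dots<i_L$. Then $i_j\le2n+j$ and $L\ge F_d(n)/4$. In new orthogonal coordinates, append
$$\Psi_q=\delta_q\sum_{j=1}^Lu_{i_j}v_j,\qquad\delta_q=e^{-3\beta n},$$
with $v_j$ from Proposition 7. Since $\beta<1/140$, we have $\sup_\Omega\|\Psi_q\|=O(e^{-\beta n})$.

The map $\Psi_q$ vanishes at the anchors. For large $n$, each anchor is more than $2\delta_q$ from the span of the preceding ones, so all anchors can be installed with budget $\delta_q$. Modulo their span, the atom at $x_{\alpha_{i_j}}$ is exactly $\delta_qv_j$. Scaling the atoms and the budget together leaves a run unchanged. Thus Proposition 7 and Lemma 8 give, for large $n$, a strict run with model order exceeding
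$$F_d(n)/112\ge F_d(\lfloor n/112\rfloor)\ge F_d(\lceil\Lambda\log(1/\delta_q)\rceil).$$

Every appended block can be made arbitrarily small on $\Omega$. Choose the blocks so that their suprema are summable, $\delta_q\to0$, and each strict run survives all subsequent additions. The limiting feature map is bounded and holomorphic on $\Omega$. Its coordinates include a nonzero multiple of every monomial, so its kernel is strictly positive definite. ∎

**Proof of Theorem 2(b).** Put $\lambda_p=\min(A_p/A_{p-1},p)$ and $\ell_k=1/\lambda_{2^k}$ for $k\ge0$. The sequence $\ell_k$ is nonincreasing, and it is summable by Cauchy condensation. Define
$$X_k=\sum_{l\ge k}\ell_l,\qquad\nu(\zeta)=\sum_{l\ge0}4^l\exp\big(-6(\zeta-X_l)/\ell_l\big).$$
Since $(X_k-X_l)/\ell_l\ge l-k$ for $l>k$, the series is holomorphic on $\operatorname{Re}\zeta>0$. It is positive and strictly decreasing on $(0,\infty)$.

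Let $k\ge1$ and $x\in[X_k,X_{k-1}]$, so that $\nu(x)\ge4^{k-1}$. Suppose $|\zeta-x|\le\theta\ell_k$, where $\theta\le1/2$. Between $x$ and $\zeta$, each term with $l\le k$ changes by a relative amount $O(\theta)$. For $l>k$, put $y=(x-X_l)/\ell_l\ge\max(l-k,\ell_k/\ell_l)$. That term changes by at most
$$4^le^{-6y}(e^{6\theta y}-1)\le6\theta\,4^le^{-2(l-k)}.$$
Summing gives $|\nu(\zeta)-\nu(x)|\le K_1\theta\nu(x)$, with $K_1$ absolute. Set $c=1/140$, and fix $\theta$ so that $(c+\pi)K_1\theta\le c/2$.

Let $x_1>x_2>\dots$ be the points of $(0,X_1]$ where $\nu$ is an integer, so that $\nu(x_n)=n_0+n$ for some $n_0$. Define
$$u_n=e^{-c(\nu-n_0-n)}\,\frac{\sin\pi(\nu-n_0-n)}{\pi(\nu-n_0-n)}.$$
Then $u_n(x_l)$ equals $1$ for $l=n$ and $0$ otherwise. On the disc above, the inequality $|\sin w/w|\le e^{|\operatorname{Im}w|}$ gives $|u_n|\le e^{c(n_0+n)-c4^k/8}$. Also $\ell_k^{-p}\le2^{k2^k}A_p$, because $A_p\ge\lambda_1\cdots\lambda_p$ and $\lambda_{2^k}\le 2^k$. Cauchy's estimate yields
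$$|u_n^{(p)}(x)|\le e^{c(n_0+n)}\theta^{-p}p!A_p\cdot2^{k2^k}e^{-c4^k/8}.$$
The factor $2^{k2^k}e^{-c4^k/8}$ is bounded and tends to zero. So $u_n$ extends smoothly by zero to $x\le0$, with $C_A$ bounds of order $e^{cn}$ on $(-\infty,X_0)$. The same argument shows that $\chi=e^{-c\nu}\sin\pi\nu$, extended by zero, is of class $C_A$.

Consequently the feature map
$$\phi(x)=\Big(2,\ \sum_nu_n(x)v_n,\ \big(\chi(x)x^p/p!\big)_{p\ge0}\Big)$$
is of class $C_A$ near $[0,X_1]$, which we rescale to $[0,1]$. In any finite linear relation among its atoms, the last block forces the coefficients outside $\{0,x_1,x_2,\dots\}$ to vanish. The remaining atoms are independent, so the kernel is strictly positive definite.

With budget $1$, install $\phi(0)$. Modulo this atom, $\phi(x_n)$ equals $v_n$. Proposition 7 and Lemma 8 give strict runs of arbitrarily large model order. Multiplying their coefficients by $\delta$ gives the same conclusion for every budget $\delta\le1$. ∎

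## APPENDIX E. PROOF OF COROLLARY 3

We return to the units of (1). Suppose a strict run reaches model order $M$, and let $T$ be the first time the random run does so. It suffices to prove that $T<\infty$ almost surely.

*Recurrence.* Before $T$, Lemma 4(ii) places every dictionary atom at distance at least $\delta2^{-M}$ from the span of the older ones. Such ordered dictionaries of size less than $M$ form a compact family with Gram determinants bounded below. The unit vectors in their spans therefore form a compact set of nonzero continuous functions. So there is $c>0$ with
$$\int_{\mathcal X}|z_t|\ge c\|z_t\|\qquad(t<T).\tag{10}$$

The function $g(s)=\mathbb E\tanh(e^s-y_t)$ is strictly increasing and vanishes at $0$. Hence $sg(s)\ge c'(|s|-1)$ for some $c'>0$. Projections do not increase norms, so, conditionally on the past,
$$\mathbb E\|z_{t+1}\|^2\le\|z_t\|^2-2\eta\int_{\mathcal X}z_t\,g(z_t)+\eta^2\max_x\kappa(x,x).$$
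By (10), the drift is at most $-1$ when $t<T$ and $\|z_t\|$ exceeds a constant $R$. By optional stopping, almost surely either $T<\infty$ or $\|z_t\|\le R$ infinitely often.

*Resetting.* While $\|z_t\|$ is bounded, the conditional density of the coefficient $-\eta g_t'$, given $x_t$ and the past, is uniformly positive on compact subsets of $(-\eta,\eta)$. If $t<T$ and $\epsilon/2\le\|z_t\|\le R$, then (10) shows that $|z_t(x_t)|\ge c\epsilon/4$ with probability bounded below. A suitably small coefficient of the opposite sign then lowers $\|z_t\|^2$ by a fixed amount.

Once $\|z_t\|<\epsilon/2$, a small coefficient gives $\|\tilde z_{t+1}\|\le\epsilon$, and KOMP empties the dictionary. Thus, from every visit to the ball of radius $R$, the run reaches $T$ or the empty dictionary within a bounded time, with probability bounded below.

*Following the strict run.* We claim that, as the input points and coefficients approach those of the strict run, so do the resulting states. This follows by induction from continuity and strictness, except at a step where a repeated point is replaced by a nearby point.

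At such a step the new atom has cost $o(1)$. The first removal therefore has error $o(1)$, and the weights stay bounded by Lemma 4(i). Suppose it removes an atom other than the two nearby ones. In the limit, $\tilde z$ then lies in the span of the dictionary without that atom. This is impossible, because that atom's weight in the strict run is nonzero. Hence one of the two nearby atoms is removed, and the resulting state converges to the merged state. The remaining decisions of the step follow by strictness.

So, from the empty dictionary, model order $M$ is reached within a fixed time with positive probability. Together with recurrence and resetting, the conditional Borel–Cantelli lemma gives $T<\infty$ almost surely. ∎
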